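# Sparse shearlet approximation forces smooth surface singularities: a sharp inverse theorem in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a converse of the sparse approximation theorem for 3D shearlets. Let $f$ be a bounded function of bounded variation on $\mathbb R^3$, and let $f_N^S$ be built from its $N$ largest coefficients in the smooth Parseval frame of shearlets. If $1<\alpha\le2$ and
$$\|f-f_N^S\|_2^2=O(N^{-\alpha/2}),$$
then, for every $\beta<\alpha$, the jump set of $f$ is covered up to zero area by countably many $C^\beta$ surfaces. For each $\alpha$, a Lipschitz domain shows that this fails at $\beta=\alpha$. At the optimal rate, bounded variation need not be assumed. A measurable set of finite volume whose indicator is approximated at the rate $N^{-1}$ has finite perimeter, and its essential boundary is covered in the same sense by $C^\beta$ surfaces for every $\beta<2$. The proof reduces the problem to the planar two-ends Furstenberg inequality of Wang and Wu.

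**Key words.** Furstenberg sets, inverse theorems, nonlinear approximation, rectifiability, shearlets, sparsity.

**AMS subject classifications.** 42C15, 42C40, 41A27, 28A75

## 1. Introduction

Curvelets and shearlets were designed to represent functions that jump across smooth curves and surfaces. Their near-optimal sparsity in the plane was established in [4, 9]. In three dimensions, Guo and Labate [11] showed that a function which is $C^2$ away from a $C^2$ surface satisfies
$$\|f-f_N^S\|_2^2\le C\,N^{-1}(\log N)^2. \tag{1.1}$$
Following Donoho [7], they also identified $N^{-1}$ as the benchmark for this class. In a footnote they recorded the critical sparsity exponent $p=4/(\alpha+2)$ for $C^\alpha$ surfaces, which corresponds to the rate $N^{-\alpha/2}$. Kutyniok, Lemvig and Lim [14] came within a small power of that rate using shearlets whose scaling depends on $\alpha$.

These theorems start from a smooth surface and deduce sparsity. The goal of this paper is to go in the other direction. *If a function is well approximated by few shearlets, must the surface on which it jumps be smooth?*

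Entropy arguments do not answer this question. They produce one badly approximated function in each class, and leave open that a particular rough surface is very sparse. Indeed, a shearlet is much longer than it is thick, so it can pass through many separate pieces of a rough surface.

We show that such coincidences cannot improve the exponent. For bounded functions of bounded variation, the rate $N^{-\alpha/2}$, $1<\alpha\le2$, forces the jump set to be $C^\beta$-rectifiable for every $\beta<\alpha$, and not in general for $\beta=\alpha$. Thus the worst-case exponent of [11] is an obstruction for each individual function. For the rate (1.1), it is enough that $f\in L^2\cap L^\infty$.

The closest earlier results are of three kinds.

- Pointwise decay of the continuous shearlet transform locates and classifies edges [10, 15]. There the boundary is assumed to be piecewise smooth.
- Decomposition spaces describe sparse curvelet and shearlet expansions by norms on the Fourier side [3, 16]. These descriptions do not address the geometry of jumps.
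- Higher order rectifiability [2] follows from geometric flatness conditions [6, 8], and the jump set of any locally integrable function is covered by Lipschitz graphs [5].

To our knowledge, no earlier result derives regularity beyond Lipschitz from a shearlet or curvelet approximation rate. The one deep result that we use is the two-ends Furstenberg inequality of Wang and Wu [21], which rests on work of Orponen–Shmerkin [18] and Ren–Wang [19].

**1.1. Outline.** Section 2 recalls the frame. Section 3 states the main results and derives the inverse theorems from two technical theorems. Section 4 proves these and constructs the examples. Section 5 discusses other dimensions and the limits of the results.

## 2. The shearlet representation

Let $\{\psi_\mu:\mu\in\mathcal M\}$, $\mathcal M=\bigcup_{j\ge-1}\mathcal M_j$, be the smooth Parseval frame of shearlets for $L^2(\mathbb R^3)$ from [11, 12]. The elements indexed by $\mathcal M_{-1}$ are the integer translates of a band-limited Schwartz function. At level $j\ge0$, the interior elements of the first pyramid are
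$$4^j\,\psi_{j,\ell}\big(4^jx_1+2^j\ell_1x_2+2^j\ell_2x_3-k_1,\;2^jx_2-k_2,\;2^jx_3-k_3\big),$$
where $|\ell_1|,|\ell_2|<2^j$, $k\in\mathbb Z^3$, and the $\psi_{j,\ell}$ form a bounded family of Schwartz functions. The other two pyramids and the boundary elements are similar.

Throughout, we write
$$t=4^{-j},\qquad w=2^{-j}.$$
The letters $c,C$ denote positive constants that may change. We write $X\lessapprox Y$ if, for every $\epsilon>0$, we have $X\le t^{-\epsilon}Y$ for all sufficiently large $j$.

**2.1. Properties of the frame.** Each $\mu\in\mathcal M_j$, $j\ge0$, has a center $x_\mu$ and a unit normal $n_\mu$. In the formula above, $n_\mu$ is parallel to $(1,w\ell_1,w\ell_2)$. Set $|x|_\mu=|n_\mu\cdot x|/t+|x|/w$. The construction gives the following.

- **(S1)** On the support of $\hat\psi_\mu$ we have $c/t\le|\xi|\le C/t$ and $\operatorname{dist}(\xi,\mathbb Rn_\mu)\le C/w$.
- **(S2)** $|\psi_\mu(x)|\le C_m\,t^{-1}(1+|x-x_\mu|_\mu)^{-m}$ for every $m$.
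- **(S3)** For $n\in S^2$, $x\in\mathbb R^3$ and $R\ge1$, at most $CR^3$ indices $\mu\in\mathcal M_j$ satisfy $|n_\mu-n|\le w$ and $|x-x_\mu|_\mu\le R$.

We write $s_\mu(f)=\langle f,\psi_\mu\rangle$. The Parseval property gives $\sum|s_\mu(f)|^2=\|f\|_2^2$ and $\|\sum c_\mu\psi_\mu\|_2^2\le\sum|c_\mu|^2$. We use nothing else about the frame, so we may rotate coordinates freely.

**2.2. Significance.** The following heuristic, which is not used in the proofs, explains the exponent. Suppose that a cylindrical surface is flat to within $t$ only over lengths $\rho=w/L$. A cube of side $w$ contains $L$ flat pieces, and by the uncertainty principle each piece is seen by $L$ shears. If different pieces do not share shearlets, squared error $t$ requires $w^{-2}L^2=\rho^{-2}$ terms. A budget of $t^{-2/\alpha}$ terms then forces $t\le\rho^\alpha$, which is the flatness of a $C^\alpha$ surface. The difficulty is to control the sharing, which is an incidence problem for points and tubes.

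## 3. Main Results

A point $x$ belongs to the *jump set* $J_f$ if there are numbers $f^+\ne f^-$ and a unit vector $\nu$ such that
$$f(x+ry)\to f^+\chi_{\{y\cdot\nu>0\}}+f^-\chi_{\{y\cdot\nu<0\}}\quad\text{in }L^1_{\rm loc}\text{ as }r\to0.$$
For $1<\beta<2$, we write $C^\beta$ for $C^{1,\beta-1}$. A set is *$C^\beta$-rectifiable* if countably many $C^\beta$ surfaces cover it up to an $\mathcal H^2$-null set.

We allow more general approximations than thresholding. Write $f\in\mathcal A^\gamma$ if there are a constant $C$ and, for each $N\ge1$, a sum $f_N=\sum_{\mu\in\Lambda_N}c_{N,\mu}\psi_\mu$ with
$$\#\Lambda_N\le N,\qquad |c_{N,\mu}|\le CN^C,\qquad \|f-f_N\|_2^2\le CN^{-\gamma}.$$
The approximations $f_N^S$ always satisfy the first two conditions.

**Theorem 3.1.** *Let $1<\alpha\le2$. Suppose that $f\in H^s(\mathbb R^3)$ for all $s<1/2$ and that $f\in\mathcal A^{\alpha/2}$. Then $J_f$ is $C^\beta$-rectifiable for every $1<\beta<\alpha$.*

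The Sobolev hypothesis holds for every $f\in BV\cap L^\infty$, since then $\|f(\cdot+h)-f\|_2^2\le C|h|$. At the optimal rate it can be replaced by boundedness.

**Theorem 3.2.** *Let $f\in L^2(\mathbb R^3)\cap L^\infty(\mathbb R^3)$.*

*(i) If $\|f-f_N^S\|_2^2=O(N^{-1+\epsilon})$ for every $\epsilon>0$, and in particular if (1.1) holds, then $J_f$ is $C^\beta$-rectifiable for every $1<\beta<2$.*

*(ii) If $f=\chi_B$ and $\|f-f_N^S\|_2^2=O(N^{-1})$, then $B$ has finite perimeter, and its essential boundary is $C^\beta$-rectifiable for every $1<\beta<2$.*

The essential boundary is the set of points at which $B$ has neither density $0$ nor density $1$.

The range of $\beta$ is sharp. Let $|s(f)|_{(N)}$ denote the $N$-th largest of the numbers $|s_\mu(f)|$.

**Theorem 3.3.** *For each $1<\alpha\le2$ there is a bounded Lipschitz domain $B$ such that $f=\chi_B$ satisfies*
$$|s(f)|_{(N)}\le CN^{-(\alpha+2)/4},\qquad \|f-f_N^S\|_2^2\le CN^{-\alpha/2},$$
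*while a subset of $\partial B$ of positive area meets every $C^{1,\alpha-1}$ surface in a null set.*

In particular, even the rate $N^{-1}$ with no logarithm does not imply $C^2$-rectifiability.

**3.1. Arguments and constructions.** We will slice by planes. Write points of the plane as $(x,u)$, with dual variables $(\xi_1,\xi_2)$. The *$(p,\rho)$-tiles of level $j$* are the parallelograms
$$T=\{(x,u):\ q\rho\le u<(q+1)\rho,\ \ mt\le x-p(u-q\rho)<(m+1)t\},\qquad q,m\in\mathbb Z.$$
They partition the plane. Let $T^*$ be the concentric dilate of $T$ by the factor $5$.

Let $G\subset\mathbb R$ be compact and let $E:G\to\mathbb R$ be Lipschitz. A *planar system of order $\alpha$* for $E$ is a family $F_{j,\ell}\in L^2(\mathbb R^2)$, $j\ge1$, $|\ell|\le2^j$, with three properties.

- **(H1)** $\hat F_{j,\ell}$ is supported where $1/(2t)\le\xi_1\le2/t$ and $|\xi_2+\ell w\xi_1|\le2/w$. Moreover, $\sum_\ell\|F_{j,\ell}\|_2^2\lessapprox t$.
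- **(H2)** For an $(\ell w,w)$-tile $T$, put $a_T=\sup_{T^*}|F_{j,\ell}|$. The set $\mathbb T_j$ of all such tiles, over all $\ell$, with $a_T>t$ satisfies $\#\mathbb T_j\lessapprox w\,t^{-2/\alpha}$.
- **(H3)** For almost every $u\in G$ and all sufficiently large $j$,
$$\Big|\sum_\ell F_{j,\ell}(E(u)+tz,u)-e^{2\pi iz}\Big|\le\frac1{20}\qquad(-1\le z\le1).$$

**Theorem 3.4.** *Under the hypotheses of Theorem 3.1, $J_f$ is covered by countably many sets which, in suitable orthonormal coordinates, have the form $\{(E(u),u):u\in G\}$. Here $G\subset\mathbb R^2$ is compact and $E:\mathbb R^2\to\mathbb R$ is $1$-Lipschitz. For every $1<\alpha_1<\alpha$, every $e\in S^1$, and almost every line parallel to $e$, the restriction of $E$ to the part of $G$ on that line has a planar system of order $\alpha_1$.*

**Theorem 3.5.** *Let $1<\beta<\alpha\le2$, and suppose that $E:G\to\mathbb R$, $G\subset\mathbb R$, has a planar system of order $\alpha$. Then for almost every $u\in G$ there is a number $p(u)$ such that*
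$$|E(v)-E(u)-p(u)(v-u)|\le|v-u|^\beta$$
*for all $v$ in a subset of $G$ of density one at $u$.*

We first deduce the inverse theorems from these two results.

**Proof of Theorem 3.1.** Take $E$ and $G$ from Theorem 3.4, with $\beta<\alpha_1<\alpha$. At a point $u$ where $E$ is differentiable, let $P_u$ be its affine Taylor polynomial, and put
$$Z(u)=\{v\in\mathbb R^2:|E(v)-P_u(v)|>|v-u|^\beta\}.$$
Fix $e\in S^1$ and apply Theorem 3.5 on lines parallel to $e$. Since $\beta>1$, the slope $p(u)$ equals $\partial_eE(u)$. Thus, for almost every $u\in G$, the set $\{h:u+he\in Z(u)\}$ has density zero at $0$. Fubini's theorem in $(u,e)$ and dominated convergence in polar coordinates show that $Z(u)$ has density zero at $u$ for almost every $u\in G$.

The rest is a standard Lusin-type argument (compare [17]). Let $G_m$ consist of the $u\in G$ for which $Z(u)$ fills at most $1/20$ of each disc $B(u,r)$, $r\le1/m$. These sets cover almost all of $G$.

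Suppose that $u,u'\in G_m$ and $r=|u-u'|\le1/(2m)$. Then $Z(u)\cup Z(u')$ fills at most a quarter of $B(u,r)$, and on the rest of this disc $|P_u-P_{u'}|\le5r^\beta$. Since $P_u-P_{u'}$ is affine,
$$|E(u')-P_u(u')|\le Cr^\beta,\qquad|\nabla E(u)-\nabla E(u')|\le Cr^{\beta-1}.$$
For larger $r$, these bounds hold with a constant depending on $m$. They extend by continuity to the closure of $G_m$. By Whitney's extension theorem [20, Chapter VI], $E$ agrees on $G_m$ with a $C^\beta$ function. The graph of $E$ over a null set has zero area, so the theorem follows. ∎

**Proof of Theorem 3.2.** Let $\Pi_j$ be the Fourier projection onto $4^j\le|\xi|<4^{j+1}$. Only levels within $O(1)$ of $j$ contribute to $\Pi_jf_N^S$. By (S2), their coefficients are $O(t\|f\|_\infty)$. Taking $N=4^j$ gives
$$\|\Pi_jf\|_2\le\|f-f_N^S\|_2+CN^{1/2}t=\|f-f_{4^j}^S\|_2+C2^{-j}.$$
In case (i), this shows that $f\in H^s$ for all $s<1/2$. Theorem 3.1 then applies for every $\alpha<2$.

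In case (ii), it gives $\|\Pi_jf\|_2^2\le C4^{-j}$. Hence, for $|h|\le1$,
$$\|f(\cdot+h)-f\|_1=\|f(\cdot+h)-f\|_2^2\le C|h|^2+C\sum_{j\ge0}\min(1,16^j|h|^2)\,4^{-j}\le C|h|.$$
So $\chi_B\in BV$. By the theorems of De Giorgi and Federer [1, Theorems 3.59 and 3.61], $\mathcal H^2$-almost every point of the essential boundary lies in $J_f$. Now apply (i). ∎

## 4. Proofs of Main Theorems

### 4.1. Proof of Theorem 3.4

**Covering the jump set.** This step is a Fourier-side variant of the argument in [5]. Fix a smooth even function $\vartheta\ge0$ of integral one, supported in $[-10^{-3},10^{-3}]$. For $b\in\mathbb C\setminus\{0\}$ and $n\in S^2$, define
$$\hat\phi(\xi)=2\pi i\,b^{-1}(\xi\cdot n)\,\vartheta(|\xi-n|),\qquad\phi_j(x)=t^{-3}\phi(x/t).$$
If $x\in J_f$, the averages of $|f|$ over all balls centered at $x$ are bounded. Consequently, uniformly for $|z|\le1$,
$$(\phi_j*f)(x+tz)\longrightarrow(f^+-f^-)\int_{y\cdot\nu>0}\phi(z-y)\,dy.$$
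When $(b,n)=(f^+-f^-,\nu)$, the limit is $\int\vartheta(\lambda-1)e^{2\pi i\lambda z\cdot n}\,d\lambda$, which is within $1/100$ of $e^{2\pi iz\cdot n}$. The limit depends continuously on $(b,n)$.

Let $(b,n)$ range over a countable dense set. We obtain a countable cover of $J_f$ by compact sets $K$, each with its own $\phi$, $n$ and $j_0$, such that $\operatorname{diam}K\le4^{-j_0}/2$ and
$$|(\phi_j*f)(x+tz)-e^{2\pi iz\cdot n}|\le\tfrac1{40}\qquad(x\in K,\ |z|\le1,\ j\ge j_0).\tag{4.1}$$
We will twice use the elementary fact that
$$|e^{2\pi iz}-1|>\tfrac34\qquad\text{for real }z\text{ with }\tfrac18\le|z|\le\tfrac12.\tag{4.2}$$

Suppose that $x,y\in K$ and $d=|(y-x)\cdot n|>|y-x|/2$. Choose $j\ge j_0$ with $1/8<d/t\le1/2$. By (4.1), $(\phi_j*f)(y)$ is within $1/40$ of both $1$ and $e^{\pm2\pi id/t}$, which contradicts (4.2). Thus $K$ is the graph of a $1$-Lipschitz function $E$ over a compact set $G\subset n^\perp$. Extend $E$ to a $1$-Lipschitz function on $n^\perp$, and choose coordinates with $n=e_1$ and $e=e_2$.

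**Construction of the system.** Take $\omega\in C_c^\infty((-1,1))$ whose integer translates sum to one. Put
$$\hat\phi_{j,\ell}(\xi)=\hat\phi(t\xi)\,\omega\Big(\ell+\frac{\xi_2}{w\xi_1}\Big),\qquad N_j=\lceil t^{-2/\alpha_1}\rceil,\qquad F_{j,\ell}=\phi_{j,\ell}*f_{N_j}.$$
These functions vanish for $|\ell|>2^j$. We show that their restrictions to almost every plane $x_3=v$ form a planar system of order $\alpha_1$. The restrictions have the Fourier supports required in (H1).

We have $\|f-f_{N_j}\|_2^2\le Ct^{\alpha/\alpha_1}$. Bounded overlap of the Fourier supports and the Sobolev hypothesis give
$$\sum_\ell\|F_{j,\ell}\|_{L^2(\mathbb R^3)}^2\le C\int_{|\xi|\ge1/(2t)}|\hat f|^2+Ct^{\alpha/\alpha_1}\lessapprox t.\tag{4.3}$$

Next we count tiles. In the variables $(t\xi_1,\,w(\xi_2+\ell w\xi_1),\,t\xi_3)$, the multipliers $\hat\phi_{j,\ell}$ form a bounded family in $C_c^\infty$. Hence
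$$|\phi_{j,\ell}(y)|\le C_m(t^2w)^{-1}(1+\|y\|_\ell)^{-m},\qquad\|y\|_\ell:=\frac{|y_1-\ell wy_2|}t+\frac{|y_2|}w+\frac{|y_3|}t.$$
Let $j$ be large and suppose that $\phi_{j,\ell}*\psi_\mu\ne0$. By (S1), the level of $\mu$ is within $O(1)$ of $j$, and
$$|n_{\mu,1}|\ge\tfrac12,\qquad|n_{\mu,2}+\ell w\,n_{\mu,1}|\le Cw.\tag{4.4}$$
So each $\mu$ interacts with $O(1)$ values of $\ell$. For these values $|y|_\mu\le C\|y\|_\ell$, and therefore $\phi_{j,\ell}*\psi_\mu$ also satisfies (S2).

Fix $\epsilon>0$. The number of terms in $f_{N_j}$ and their coefficients are bounded by a power of $1/t$. For large $j$, it follows that $|F_{j,\ell}|\le t$ outside the sets $\{|x-x_\mu|_\mu\le t^{-\epsilon}\}$, where $\mu\in\Lambda_{N_j}$ interacts with $\ell$. Each such set meets the plane $x_3=v$ only for $v$ in an interval of length $Ct^{-\epsilon}w$. By (4.4), it meets at most $Ct^{-2\epsilon}$ dilated $(\ell w,w)$-tiles in that plane. Writing $\mathbb T_j(v)$ for the set in (H2), we get
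$$\int\#\mathbb T_j(v)\,dv\lessapprox wN_j.\tag{4.5}$$
Markov's inequality and the Borel–Cantelli lemma turn (4.3) and (4.5) into (H1) and (H2) for almost every $v$.

Finally, let $W_j=\phi_j*f-\sum_\ell F_{j,\ell}=\phi_j*(f-f_{N_j})$. Then
$$\iint\sup_{x_1}|W_j|^2\,dx_2\,dx_3\le2\|W_j\|_2\|\partial_1W_j\|_2\le Ct^{\alpha/\alpha_1-1}.$$
This is summable in $j$, so $\sup_{x_1}|W_j|\to0$ for almost every $(x_2,x_3)$. Together with (4.1), this proves (H3). ∎

### 4.2. An incidence estimate

We use the following result [21, Theorem 2.1], restated in [22, Theorem 1.3].

**Theorem 4.1 (Wang–Wu).** *Fix $0<\epsilon_2<\epsilon_1<1$, $\epsilon>0$ and $C_1\ge1$. Let $0<\delta<1$, and consider a family of lines $l\subset\mathbb R^2$ with $\delta$-separated directions. For each $l$, let $Y(l)$ be a union of $\delta$-discs contained in the unit disc and in the $\delta$-neighborhood of $l$. Suppose that $|Y(l)|\ge\lambda\delta$, and that $|Y(l)\cap J|\le C_1\delta^{\epsilon_2}|Y(l)|$ for every $\delta\times\delta^{\epsilon_1}$ tube $J$ in that neighborhood. Then*
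$$\Big|\bigcup_lY(l)\Big|\ge c\,\delta^{\epsilon+\epsilon_1/2}\lambda^{1/2}\sum_l|Y(l)|,$$
*where $c>0$ depends only on the fixed parameters.*

We need the dual statement for graphs. Let $T_\ell(u)$ be the $(\ell w,w)$-tile of level $j$ containing $(E(u),u)$. For a power of two $L$, a *block of length $L$* is a set $[qL,(q+1)L)\cap\mathbb Z$ with $q\in\mathbb Z$.

**Lemma 4.2.** *Fix $0<\eta<1$. Let $\mathbb T$ be a finite set of tiles of level $j$, let $k>0$, and let $L$ be a power of two. Let $U$ be the set of $u\in G$ for which some $D\subset[-2^j,2^j]\cap\mathbb Z$ satisfies:*

- *$\#D\ge k$, and $T_\ell(u)\in\mathbb T$ for all $\ell\in D$;*
- *every block of length $L$ contains at most $w^\eta\#D$ elements of $D$.*

*Then, uniformly in $\mathbb T$, $k$ and $L$,*
$$|U|\lessapprox w\,\#\mathbb T\;k^{-3/2}L^{-1/2}.$$

**Proof.** Fix $0<\sigma<\eta$. We begin with Wolff's two-ends reduction [23]. For $u\in U$, choose a block $J$, of any length $M$, that maximizes $M^{-\sigma}\#(D\cap J)$. Put $D'=D\cap J$.

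Two blocks of length $2^{j+1}$ cover $D$, so $M\le2^{j+1}$ and
$$\#D'\ge\tfrac14w^\sigma\#D\ge k':=\tfrac14w^\sigma k.$$
For large $j$, the second hypothesis therefore forces $M>L$. By maximality, an interval of length $r\ge1$ contains at most $C(r/M)^\sigma\#D'$ elements of $D'$. Let $U_M$ be the set of $u$ assigned the length $M$.

Fix $Q=[qw,(q+1)w)$, and label the tiles above $Q$ by the lattice points $(\ell,m)$. Let $\mathbb T_Q\subset\mathbb Z^2$ be the labels of tiles from $\mathbb T$. For $u\in Q$, put $y=u/w-q\in[0,1)$ and $X=E(u)/t$. Then $T_\ell(u)$ has the label $(\ell,\lfloor X-\ell y\rfloor)$.

Choose a maximal subset of $U_M\cap Q$ whose values of $y$ are $1/M$-separated. If it has $n$ points, then $|U_M\cap Q|\le2nw/M$. To each chosen point attach the line $\{(r,X-ry):r\in\mathbb R\}$, and shade it by the unit discs centered at its points with $r\in D'$. These lines have $1/(2M)$-separated directions. Each shading has area comparable to $\#D'$ and lies within distance $2$ of $\mathbb T_Q$.

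Sort the lines according to the square of the $M$-grid that contains the leftmost center of the shading. The shadings of one class lie in a disc of radius $6M$, and these discs have bounded overlap. Rescale each disc by $\delta=1/(6M)$ and apply Theorem 4.1 with
$$\epsilon_1=\sigma,\qquad\epsilon_2=\sigma^2,\qquad\epsilon=\sigma/2,\qquad\lambda=ck'/M.$$
Undoing the scaling and summing over the classes gives
$$\#\mathbb T_Q\ge c\,w^\sigma(k'/M)^{1/2}k'n\ge c\,w^{3\sigma}k^{3/2}M^{1/2}\,\frac{|U_M\cap Q|}{w}.$$
Sum over $Q$, and then over the dyadic $M>L$. Since $\sigma$ can be arbitrarily small, the lemma follows. ∎

### 4.3. Proof of Theorem 3.5

For a $(p,\rho)$-tile $T$, write
$$[F]_T=\sup_{T^*}\big(|F|+t|\partial_xF|+\rho|(p\partial_x+\partial_u)F|\big).$$
If $\hat F$ is supported where $|\xi_1|\le C/t$ and $|\xi_2+p\xi_1|\le C/\rho$, then
$$\sum_T[F]_T^2\le C(t\rho)^{-1}\|F\|_2^2.\tag{4.6}$$
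To see this, make an affine change of variables that turns the tiles into unit squares. Then use Sobolev's inequality on each $T^*$, followed by Plancherel's theorem. In particular, (H1) gives
$$\sum_{T\in\mathbb T_j}a_T^2\lessapprox1/w.\tag{4.7}$$

Choose $\alpha'$ and $\eta>0$ with
$$\beta<\alpha'<\alpha,\qquad15\eta<1/\beta-1/\alpha'.$$
Let $\rho=\rho_j$ be the least power of two that is at least $t^{1/\alpha'}$. Then $\rho\le w$. Put $L=w/\rho$. For each block $I$ of length $L$ that meets $[-2^j,2^j]$, define
$$F_I=\sum_{\ell\in I}F_{j,\ell},\qquad p_I=w\min I,\qquad m_I(u)=\sum_{\ell\in I}a_{T_\ell(u)},$$
omitting terms with $|\ell|>2^j$. The slopes $p_I$ lie in $[-2,2]$ and have spacing $t/\rho$. For $|z|\le1$ we have $|F_I(E(u)+tz,u)|\le m_I(u)$.

**Step 1: a few blocks carry the jump.** We claim that, for almost every $u\in G$ and all sufficiently large $j$,
$$\sum_I\min(m_I(u),t^\eta)\le\tfrac1{20}.\tag{4.8}$$
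Tiles outside $\mathbb T_j$ contribute at most $3t/w=3w$ to this sum. By (4.7), $\mathbb T_j$ splits into $O(j)$ dyadic classes $\mathbb T^a=\{T\in\mathbb T_j:a/2<a_T\le a\}$. If (4.8) fails, subadditivity of $\min(\cdot,t^\eta)$ gives a class with
$$\sum_I\min(an_I,t^\eta)\ge c/j,\qquad n_I=\#\{\ell\in I:T_\ell(u)\in\mathbb T^a\}.$$

Let $n_0=\lceil t^\eta/a\rceil$. For every integer $n\ge0$,
$$\min(an,t^\eta)\le2t^\eta n_0^{-1}\min(n,n_0).$$
From each block choose $\min(n_I,n_0)$ of the indices counted by $n_I$. The resulting set $D$ satisfies
$$\#D\ge c\,n_0t^{-\eta}/j\ge c/(aj).$$
For large $j$, each block contains at most $n_0\le w^\eta\#D$ of its elements.

By Lemma 4.2, (H2) and (4.7), the set of such $u$ has measure
$$\begin{aligned}\lessapprox w\,\#\mathbb T^a\,a^{3/2}L^{-1/2}&=(w\,\#\mathbb T^a)^{1/4}(wa^2\#\mathbb T^a)^{3/4}L^{-1/2}\\&\lessapprox(w^2t^{-2/\alpha})^{1/4}(\rho/w)^{1/2}=(\rho\,t^{-1/\alpha})^{1/2}.\end{aligned}$$
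Since $\alpha'<\alpha$, this is at most a constant times a positive power of $t$. Summing over the classes and applying the Borel–Cantelli lemma proves (4.8).

**Step 2: these blocks have nearly the same slope.** Call the $(p_I,\rho)$-tiles *facets*, and give such a facet $R$ the weight $b_R=[F_I]_R$. By (H1), the $\hat F_{j,\ell}$ have boundedly overlapping supports, and $\hat F_I$ is supported where $|\xi_2+p_I\xi_1|\le C/\rho$. Thus (4.6) gives
$$\sum_Rb_R^2\lessapprox1/\rho,$$
the sum being over all facets of level $j$. Call a facet of level $j$ *active* if $b_R>t^\eta$.

Call a dyadic interval of length $\rho_j$ *crowded* if the sum of $b_R^2$ over the facets of levels $j$ and $j+1$ above it exceeds $t^{-\eta}$. The crowded intervals have total length $\lessapprox t^\eta$. Above any other interval there are at most $Ct^{-3\eta}$ active facets of these two levels.

Put $\Theta_j=t^{1-7\eta}/\rho$. If the slopes of two of these facets differ by more than $\Theta_j$, their intersection projects onto the $u$-axis inside an interval of length $2t/\Theta_j=2t^{7\eta}\rho$. There are $O(t^{-6\eta})$ pairs above each of the $O(1/\rho)$ uncrowded intervals meeting $G$. So these projections have total length $O(t^\eta)$.

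By the Borel–Cantelli lemma, for almost every $u\in G$ and all sufficiently large $j$:

- (a) $u$ lies in an uncrowded interval;
- (b) any two active facets of levels $j$ or $j+1$ containing $(E(u),u)$ have slopes differing by at most $\Theta_j$.

Let $G_i$ be the Borel set of $u\in G$ for which (a), (b), (4.8) and the inequality in (H3) hold for all $j\ge i$. These sets cover almost all of $G$.

Take $u\in G_i$ and $j\ge i$, and let $R_I(u)$ be the facet of slope $p_I$ containing $(E(u),u)$. If it is inactive, then $|F_I(E(u)+tz,u)|\le\min(m_I(u),t^\eta)$ for $|z|\le1$. So the inactive facets contribute at most $1/20$ in total. By (H3), at least one $R_I(u)$ is active.

The numbers $\Theta_j$ decay geometrically, because $7\eta<1-1/\alpha'$. By (b), the active slopes converge to a limit $p(u)\in[-2,2]$, and those of level $j$ lie within $C_0\Theta_j$ of it. Here $C_0$ does not depend on $u$ or $j$. With
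$$\mathcal I_j(u)=\{I:|p_I-p(u)|\le C_0\Theta_j\},$$
we conclude that
$$\sum_{I\notin\mathcal I_j(u)}|F_I(E(u)+tz,u)|\le\tfrac1{20}\qquad(|z|\le1).\tag{4.9}$$
Hence every family $\mathcal I\supset\mathcal I_j(u)$ satisfies
$$\Big|\sum_{I\in\mathcal I}F_I(E(u)+tz,u)-e^{2\pi iz}\Big|\le\tfrac1{10}\qquad(|z|\le1).\tag{4.10}$$

**Step 3: comparing phases.** Let $u,v\in G_i$, and put
$$h=v-u,\qquad d=E(v)-E(u)-p(u)h.$$
We show that $|d|\le|h|^\beta$ when $|h|$ is small enough, depending on $i$. This will prove the theorem at every density point of $G_i$.

Suppose that $|d|>|h|^\beta$, and choose $j$ with $1/8<|d|/t\le1/2$. Since $|d|\le C|h|$, the level $j$ is large when $h$ is small. Moreover $|h|\le t^{1/\beta}$, so
$$t^{-15\eta}|h|/\rho\le t^{1/\beta-1/\alpha'-15\eta}\longrightarrow0.\tag{4.11}$$

Consider a block with $|p_I-p(u)|\le3C_0\Theta_j$. The segment from $(E(u)+d,u)$ to $(E(v),v)$ has slope $p(u)$. By (4.11), it lies in $R_I(u)^*$. By (a), this facet has weight at most $t^{-\eta/2}$. Therefore
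$$|F_I(E(v),v)-F_I(E(u)+d,u)|\le t^{-\eta/2}\Big(\frac{|h|}\rho+\frac{3C_0\Theta_j|h|}t\Big)\le Ct^{-8\eta}\frac{|h|}\rho.$$
There are $O(t^{-7\eta})$ such blocks, so by (4.11) these differences sum to at most $1/10$. Apply (4.10) at $u$ with $z=d/t$. For every family $\mathcal I\supset\mathcal I_j(u)$ whose slopes lie within $3C_0\Theta_j$ of $p(u)$, we get
$$\Big|\sum_{I\in\mathcal I}F_I(E(v),v)-e^{2\pi id/t}\Big|\le\tfrac15.\tag{4.12}$$

For $\mathcal I=\mathcal I_j(u)$, the sum has modulus at least $4/5$. By (4.9) at $v$, the families $\mathcal I_j(u)$ and $\mathcal I_j(v)$ must intersect. Their union is therefore admissible in (4.12). By (4.10) at $v$, the sum over this union is also within $1/10$ of $1$. Thus $|e^{2\pi id/t}-1|\le3/10$, contradicting (4.2). ∎

### 4.4. Analysis of surface fragments

The example for Theorem 3.3 needs a direct estimate with no logarithmic loss. We start with a single smooth ribbon.

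**Lemma 4.3.** *Let $0<\tau\le\rho\le\tau^{1/2}$ and*
$$\Psi(x)=V\Big(\frac{x_1-A(x_2,x_3)}\tau,\ \frac{x_2-u_0}\rho,\ x_3\Big).$$
*Suppose that $V$ ranges over a bounded subset of $C_c^\infty(\mathbb R^3)$, and that $A$ has uniformly bounded derivatives of each positive order. Then*
$$\sum_\mu|s_\mu(\Psi)|^{1/2}\le C\tau^{1/4}\rho^{-1/2}.$$

**Proof.** The coarse level contributes $O((\tau\rho)^{1/2})$, which is acceptable. Fix $j\ge0$ and split $\Psi$ smoothly into $O(1/w)$ pieces $\Psi'$, each of length $O(w)$ in $x_3$.

For the piece centered at $x_3=v_0$, put $x^0=(A(u_0,v_0),u_0,v_0)$ and $(p_2,p_3)=\nabla A(u_0,v_0)$. Define
$$\Delta(\xi)=\tau|\xi_1|+\rho|\xi_2+p_2\xi_1|+w|\xi_3+p_3\xi_1|,$$
$$\kappa=1+(\tau/t)^{1/2},\qquad D_\mu=\kappa+\Delta(n_\mu)/t.$$
Note that $\rho/w\le\kappa$.

In the integral for $\hat\Psi'$, substitute $x_2=u_0+\rho y_2$, $x_3=v_0+wy_3$ and $x_1=A(x_2,x_3)+\tau y_1$. The first order Taylor remainder of $A$ and all its $y$-derivatives are $O(\tau+t)$. For $|\xi|\le C/t$, each integration by parts in $y_2$ or $y_3$ therefore costs a factor $C(1+\tau|\xi_1|)$. This is recovered by integrating by parts in $y_1$. Hence
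$$|\hat\Psi'(\xi)|\le C_m\tau\rho w\,(1+\Delta(\xi))^{-m}\qquad(|\xi|\le C/t).$$

On the support of $\hat\psi_\mu$ we have $\Delta(\xi)\ge c\min(\tau,w)/t$, which gives $1+\Delta(\xi)\ge c\kappa$. Also $\xi=\pm|\xi|n_\mu+O(1/w)$ there, and the error term changes $\Delta$ by $O(\kappa)$. So $1+\Delta(\xi)\ge cD_\mu$. Since $\|\hat\psi_\mu\|_1\le C/t$,
$$|s_\mu(\Psi')|\le C_m(\tau\rho/w)\,D_\mu^{-m}.$$
On the support of $\Psi'$ we have $|x-x^0|_\mu\le CD_\mu^2$. Thus (S2) gives
$$|s_\mu(\Psi')|\le C_m(\tau\rho/w)\,D_\mu^{2m}(1+|x^0-x_\mu|_\mu)^{-m}.$$
Taking a geometric mean, with a larger exponent in the first bound, we obtain for every $m$
$$|s_\mu(\Psi')|\le C_m(\tau\rho/w)\,\big(D_\mu+|x^0-x_\mu|_\mu\big)^{-m}.$$

Suppose that the quantity in the last parentheses is at most $R$. Then $R\ge\kappa$, and $n_\mu$ lies in two transversal bands on the sphere, of widths $O(Rt/\rho)$ and $O(Rw)$. As $Rw/\rho\ge1$, their intersection is covered by $CR^2w/\rho$ caps of radius $w$. By (S3), there are at most $CR^5w/\rho$ such indices. Summing over dyadic $R$ and over the pieces,
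$$\sum_{\mu\in\mathcal M_j}|s_\mu(\Psi)|^{1/2}\le C\tau^{1/2}\rho^{-1/2}\,\frac{w^{-1/2}}{1+\tau/w^2}.$$
The sum of the last fraction over $j$ is $O(\tau^{-1/4})$. ∎

Let $E:\mathbb R\to\mathbb R$ be $1$-Lipschitz and let $0<\tau\le1$. Define $\rho_\tau(u)$ as the largest $r\le\tau^{1/2}$ such that $E$ is within $\tau$ of an affine function on $[u-r,u+r]$. This function is $1$-Lipschitz in $u$, nondecreasing in $\tau$, and at least $\tau$.

**Proposition 4.4.** *Let $1<\alpha\le2$. Suppose that, on each bounded interval,*
$$\int\rho_\tau(u)^{-3/2}\,du\le C\tau^{-3/(2\alpha)}\qquad(0<\tau\le1).\tag{4.13}$$
*If $\zeta\in C_c^\infty(\mathbb R^3)$ and $g\in C_c^\infty(\mathbb R^2)$, then the fragment $f=\zeta\,\chi_{\{x_1>g(x_2,x_3)E(x_2)\}}$ satisfies $|s(f)|_{(N)}\le CN^{-(\alpha+2)/4}$.*

**Proof.** Take a Whitney partition of unity $\{\chi_i\}$ on $\mathbb R$ for the function $\rho_\tau$ [13, Theorem 1.4.10]. Thus $\chi_i$ is supported in $J_i=[u_i-\rho_i/2,u_i+\rho_i/2]$, where $\rho_i=\rho_\tau(u_i)$. These intervals have bounded overlap, and $|\chi_i^{(m)}|\le C_m\rho_i^{-m}$.

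Let $A_i$ be an affine function within $\tau$ of $E$ on $[u_i-\rho_i,u_i+\rho_i]$. Its slope is at most $2$ in absolute value. When $J_i$ meets $J_k$, the two affine functions differ on $J_i$ by $O(\tau)$ and their slopes differ by $O(\tau/\rho_i)$. So $E_\tau=\sum\chi_iA_i$ satisfies
$$|E_\tau-E|\le\tau,\qquad|E_\tau^{(m)}|\le C_m\tau\rho_\tau^{-m}\quad(m\ge2).$$
Since $\rho_{2\tau}\ge\rho_\tau$, the $m$-th derivatives of both $E_\tau-A_i$ and $E_{2\tau}-A_i$ are $O(\tau\rho_i^{-m})$ on $J_i$ for every $m\ge0$. The case $m=1$ follows by interpolation.

Fix a smooth $H$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For dyadic $\tau\le1$, put
$$f_\tau=\zeta\,H\big((x_1-gE_\tau)/\tau\big).$$
Then $\|f-f_\tau\|_2^2\le C\tau$. Each $\chi_i(x_2)(f_\tau-f_{2\tau})$ has the form in Lemma 4.3, with $A=gA_i$ and $\rho=\rho_i$. The function $f_1$ has that form with $\tau=\rho=1$. By (4.13), summing over the $i$ that contribute,
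$$\sum_\mu|s_\mu(f_\tau-f_{2\tau})|^{1/2}\le C\tau^{1/4}\sum_i\rho_i^{-1/2}\le C\tau^{1/4-3/(2\alpha)}.$$
The exponent is negative, so summing over dyadic scales gives the same bound for $f_\tau$.

With $\epsilon=\tau^{1/2+1/\alpha}$, we conclude that
$$\#\{\mu:|s_\mu(f)|>2\epsilon\}\le C\epsilon^{-1/2}\tau^{1/4-3/(2\alpha)}+C\epsilon^{-2}\tau\le C\tau^{-2/\alpha}=C\epsilon^{-4/(\alpha+2)}.$$
This is the assertion. ∎

### 4.5. Proof of Theorem 3.3

Put
$$r_k=2^{-k^2},\qquad h_k=k^{1/2}r_k^\alpha,\qquad\theta_k=2h_k/r_k,$$
and let $m_k$ be the power of two in $[k,2k)$. Define $e_k$ to have period $m_kr_k$, to be the symmetric tent of height $h_k$ on $[0,r_k]$, and to vanish on the rest of the period. Its Lipschitz constant is $\theta_k$. Let $Z_k$ be its set of corners.

Choose $k_0$ so large that $\theta_{k_0}\le1/2$, and that $\theta_{k+1}\le\theta_k/2$ and $h_{k+1}\le h_k/2$ for $k\ge k_0$. Then $E=\sum_{k\ge k_0}e_k$ is $1$-Lipschitz and $0\le E\le1$.

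**Sparsity.** We claim that
$$\rho_\tau(u)\ge r:=\min\Big(\tau^{1/2},\ \min_{k:\,h_k>\tau/4}\max\Big(\operatorname{dist}(u,Z_k),\frac\tau{4\theta_k}\Big)\Big).$$
The terms $e_k$ with $h_k\le\tau/4$ sum to at most $\tau/2$. Every other term is affine on $[u-r,u+r]$ or satisfies $\theta_kr\le\tau/4$. Those of the latter kind together differ from their value at $u$ by at most $\tau/2$. This proves the claim.

A bounded interval contains $O(1/(kr_k))$ points of $Z_k$. Each contributes $O((\theta_k/\tau)^{1/2})$ to the integral in (4.13). Since $r_k^{-3/2}=k^{3/(4\alpha)}h_k^{-3/(2\alpha)}\le k\,h_k^{-3/(2\alpha)}$,
$$\int\rho_\tau^{-3/2}\,du\le C\tau^{-3/4}+C\tau^{-1/2}\sum_{h_k>\tau/4}h_k^{1/2-3/(2\alpha)}\le C\tau^{-3/(2\alpha)}.$$
So (4.13) holds for $E$. It also holds for the constant function $1$.

Take a bounded $C^\infty$ domain $B_0$ that agrees with $\{x_1>0\}$ in the cube $(-4,4)^3$. Take $g\in C_c^\infty((-2,2)^2)$ with $0\le g\le1$ and $g=1$ on $[0,1]^2$. Define the Lipschitz domain
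$$B=B_0\setminus\{0<x_1\le g(x_2,x_3)E(x_2)\}.$$
A partition of unity writes $\chi_B$ as the sum of one fragment built on $E$, finitely many fragments built on the function $1$ in rotated coordinates, and a function in $C_c^\infty$. Proposition 4.4 and Lemma 4.3 give the coefficient bound. Summing its square over indices larger than $N$ gives the approximation rate.

**Roughness.** Let $\Sigma=\{(E(u),u,v):0\le u,v\le1\}\subset\partial B$. Suppose that a $C^{1,\alpha-1}$ surface meets $\Sigma$ in positive area. The points where its tangent plane contains the $x_1$-direction project to a null set in the $(x_2,x_3)$-plane. So we may assume that the surface is a graph over that plane. By Fubini's theorem, there is a $C^{1,\alpha-1}$ function $P$ on an interval such that $S=\{u\in[0,1]:E(u)=P(u)\}$ has positive measure.

A point lies under a tent of $e_k$ when the $\log_2m_k$ binary digits ending at position $k^2$ vanish. These events are independent and have probabilities $1/m_k$, whose sum diverges. Hence some density point of $S$ lies under tents of infinitely many generations $k$.

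Along those $k$, the set $S$ fills a proportion $1-o(1)$ of the base of the tent. Choose $u_-<u_0<u_+$ in $S$ and in this base, within $o(r_k)$ of its left end, midpoint and right end. On the base, the earlier $e_i$ are affine, and the later ones sum to $o(h_k)$. So $E(u_0)$ differs from the chord through the other two points by $(1+o(1))\,k^{1/2}r_k^\alpha$. For $P$, the same difference is $O(r_k^\alpha)$. This is a contradiction. ∎

## 5. Discussion and Extensions

**5.1. Other frames and dimensions.** The proof of Theorem 3.1 uses only (S1) and (S2), so it also applies to band-limited curvelet frames with these properties.

The dimension affects the exponent only through (4.5). In $\mathbb R^d$, the parallel 2-planes that meet the essential support of a frame element form a set of measure $\lessapprox w^{d-2}$. For $f\in\mathcal A^\gamma$ and $\gamma_1<\gamma$, take $N_j=\lceil t^{-1/\gamma_1}\rceil$. Then (H2) holds with $2/\alpha=1/\gamma_1-(d-3)/2$. Under the same Sobolev hypothesis, and for $\gamma\le2/(d-1)$, the proof gives $C^\beta$-rectifiability by hypersurfaces whenever
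$$1<\beta<\frac{4\gamma}{2-(d-3)\gamma}.$$
At the cartoon rate $\gamma=2/(d-1)$, the bound is $2$ in every dimension. Below that rate, it equals the benchmark exponent $(d-1)\gamma$ only when $d=3$. We have proved sharpness only for $d=3$.

**5.2. Limits of the results.** Rectifiability is a statement about almost every point. It does not say that the jump set is a manifold. Nor do we claim that every $C^\alpha$ surface with $\alpha<2$ is approximated at the rate $N^{-\alpha/2}$ in this frame.

We have not determined whether the Sobolev hypothesis in Theorem 3.1 can be dropped for $\alpha<2$, or whether the polynomial bound on the coefficients can be dropped. The exact modulus of continuity of the normal forced by the rate $N^{-1}$ also remains open. By Theorems 3.2 and 3.3, every Hölder modulus with exponent below one is attained on a countable cover, and the Lipschitz modulus need not be.
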